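# A THRESHOLD IN LARGE DEVIATION ESTIMATION FOR BOUNDED $m$-DEPENDENT SEQUENCES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bertail, Gamst and Politis (2001) studied subsampling estimates of moderate deviation probabilities for the mean of an $m$-dependent sequence. We ask how accurately one sample determines the exponent of its own *large* deviation probabilities. For bounded stationary $m$-dependent data and bounded exponential tilts, two subsampling distributions give a uniform polynomial rate. For known $m$, we then find the local minimax rate at every bounded i.i.d. law. It is $n^{-1/2}$ if and only if $m\chi^2<1$, where $\chi^2$ is the chi-square divergence of the tilted marginal from the marginal. Below this threshold a simple recursive estimator has the optimal asymptotic variance at that law. Above it every estimator loses a power of $n$. We give the exact power by a variational formula, which is explicit for binary data with $m=1$.

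## 1. INTRODUCTION

Fix a known integer $m\ge1$, and let $\mathcal P$ be the class of laws of stationary sequences $\{X_t,t\in\mathbb Z\}$ with values in $[0,1]$ for which $\{X_t,t\le0\}$ and $\{X_t,t>m\}$ are independent. The data are $\underline X_n=(X_1,\dots,X_n)$. Write $S_n=\sum_{t=1}^nX_t$, $\bar X_n=S_n/n$, $\theta_P=EX_t$ and $K_n(x,P)=P\{\sqrt n(\bar X_n-\theta_P)\le x\}$. The subsampling estimate [11] of $K_n$ is

$$K_b(x,\underline X_n)=\frac1{n-b+1}\sum_{i=1}^{n-b+1}1\{\sqrt b(\bar X_{b,i}-\bar X_n)\le x\},\tag{1.1}$$

where $\bar X_{b,i}$ is the average of $X_i,\dots,X_{i+b-1}$.

Bertail, Gamst and Politis [2] examined (1.1) at points $x=O(b^{1/6})$; see Jing [8] for the block bootstrap. We take $x=a\sqrt n$ with $a>0$ fixed. Put $Z_n(\lambda)=Ee^{\lambda S_n}$, $\Lambda_P(\lambda)=\lim n^{-1}\ln Z_n(\lambda)$, and

$$I(P)=\sup_{\lambda\ge0}\phi_P(\lambda),\qquad\phi_P(\lambda)=\lambda(\theta_P+a)-\Lambda_P(\lambda).\tag{1.2}$$

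When the supremum is attained we denote the maximizer by $\lambda_P$. The Gärtner–Ellis theorem, with Lemma 2.1 below, then gives $1-K_n(a\sqrt n,P)=e^{-nI(P)+o(n)}$. The direct estimate $1-K_b(a\sqrt n,\underline X_n)$ is zero whenever $b<a^2n$. How well can the exponent $I(P)$ be estimated, by subsampling or by any other method?

For bounded data known to be i.i.d., the empirical moment generating function gives the rate $n^{-1/2}$ at every tilt; see [6]. For dependent data, Duffield et al. [4] proposed applying it to block sums, and Duffy and Metcalfe [5] proved a large deviation principle for such estimates. Rohwer, Angeletti and Touchette [13] discuss the tilts at which this particular estimator fails for unbounded data. We know of no published optimal rate or efficiency bound for $I(P)$ under $m$-dependence.

One might expect a fixed, known range of dependence to affect only the asymptotic variance. This is true only up to a threshold. Let $\mu$ be a law on $[0,1]$, let $\nu$ be the exponential tilt of $\mu$ whose mean is larger by $a$, and let $\chi^2=\int(d\nu/d\mu-1)^2d\mu$. Theorem 2.7 concerns small neighborhoods in $\mathcal P$, defined by likelihood ratios, of the i.i.d. law with marginal $\mu$. It shows that the rate $n^{-1/2}$ is attainable there exactly when

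$$m\chi^2<1.\tag{1.3}$$

It also gives the optimal variance at the center under (1.3), and the optimal power of $n$ when (1.3) fails. Theorems 2.2 and 2.3, which construct estimators, do not require closeness to an i.i.d. law.

## 2. A THRESHOLD IN LARGE DEVIATION ESTIMATION

Call a finite nonempty set of integers a *cluster* if its consecutive elements differ by at most $m$. Let $\mathcal C_k$ be the family of clusters with least element $1$ and greatest element $k$, and let $w_k(y)=\sum_{A\in\mathcal C_k}y^{|A|}$ for $y>0$. Then $w_1=y$ and $w_k=y(w_{k-1}+\dots+w_{k-m})$ for $k\ge2$, with $w_j=0$ for $j\le0$. Consequently

$$w_k(y)\le\max\{(my)^{k/m},(my)^k\},\qquad\sum_kw_k(y)=y\sum_{j\ge0}(my)^j.\tag{2.1}$$

Suppose the sites $1,\dots,k$ are marked independently, each remaining unmarked with probability at least $\delta$. Cut $[1,k]$ into $\lceil k/m\rceil$ intervals of length $m$, the last possibly shorter. A member of $\mathcal C_k$ meets all of them, so

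$$\Pr\{\text{the marked set belongs to }\mathcal C_k\}\le(1-\delta^m)^{k/m}.\tag{2.2}$$

For complex $\lambda,s$ define

$$V_t=e^{\lambda X_t-s}-1,\qquad U_k=\sum_{A\in\mathcal C_k}\prod_{t\in A}V_t,\qquad u_k=EU_k,$$

$$F(z;\lambda,s)=1-z-\sum_{k\ge1}u_kz^{k+m}.$$

Let $\zeta_N=E\prod_{t=1}^{N-m}(1+V_t)$, an empty product being $1$. Expand the product over subsets of $[1,N-m]$. A subset either omits $1$, or starts with a member of some $\mathcal C_k$ and has its other elements beyond $k+m$. By $m$-dependence, $\zeta_N=\zeta_{N-1}+\sum_{k=1}^{N-m}u_k\zeta_{N-k-m}$ for $N\ge1$. Thus, as formal power series,

$$\sum_{N\ge0}\zeta_Nz^N=1/F(z;\lambda,s).\tag{2.3}$$

For $\lambda\ge0$ we have $Z_jZ_k\le Z_{j+k+m}\le e^{m\lambda}Z_jZ_k$. By Fekete's lemma, $\Lambda_P(\lambda)\in[0,\lambda]$ exists and

$$e^{-m\lambda}\le Z_k(\lambda)e^{-(k+m)\Lambda_P(\lambda)}\le1,\qquad k\ge0.\tag{2.4}$$

So for real $s$ and $z_0=e^{s-\Lambda_P(\lambda)}$, the numbers $\zeta_Nz_0^N$ lie between two positive constants. If the radius of convergence of $F$ exceeds $z_0$, letting $z\uparrow z_0$ in (2.3) gives

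$$F(z_0;\lambda,s)=0,\qquad\partial_zF(z_0;\lambda,s)<0.\tag{2.5}$$

**Lemma 2.1.** *For $T>0$ there are $C<\infty$ and $\rho<1$, depending only on $m$ and $T$, such that*

$$\left|\ln\frac{Z_{b+1}(\lambda)}{Z_b(\lambda)}-\Lambda_P(\lambda)\right|\le C\rho^b$$

*for all $P\in\mathcal P$, $\lambda\in[0,T]$ and $b\ge0$. Moreover, $\Lambda_P$ is real analytic on $(0,\infty)$.*

*Proof.* Take $s=0$. Given the sequence, mark site $t$ with probability $1-e^{-\lambda X_t}$. The probability in (2.2) is then $e^{-\lambda S_k}U_k$, so $0\le u_k\le(1-e^{-mT})^{k/m}Z_k$. By (2.4) and (2.5),

$$\pi(z)=1-F(ze^{-\Lambda_P(\lambda)};\lambda,0)=\sum_{j\ge1}\pi_jz^j$$

is a probability generating function with $\pi_1\ge e^{-T}$ and $\pi_j\le(1-e^{-mT})^{j/m-1}$.

As $\pi$ ranges over all probability generating functions obeying these bounds, the functions $(1-\pi(z))/(1-z)$ form a compact family of analytic functions on a disc of radius greater than one. None vanishes on the closed unit disc, because $\pi_1>0$ and $\pi'(1)\ge1$. Their reciprocals are therefore analytic and uniformly bounded on some disc $|z|\le1/\rho$ with $\rho<1$.

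By (2.3), the reciprocal for our $\pi$ has coefficients $r_N-r_{N-1}$, where $r_N=\zeta_Ne^{-N\Lambda_P(\lambda)}\in[e^{-mT},1]$. Cauchy's estimate gives $|\ln(r_{b+m+1}/r_{b+m})|\le C\rho^b$, which is the first assertion.

For complex $\lambda'$ we have $|u_k(\lambda',0)|\le u_k(|\lambda'|,0)$, and $\Lambda_P$ is continuous on $(0,\infty)$ by convexity. Hence $F(z;\lambda',0)$ is jointly analytic near $(e^{-\Lambda_P(\lambda)},\lambda)$ for each $\lambda>0$. The second assertion follows from (2.5) and the implicit function theorem. □

Jensen's inequality and (2.4) give $\Lambda_P'(0+)=\theta_P$, so $\phi_P'(0+)=a$. Thus $\phi_P$ is concave, analytic and nonconstant on $(0,\infty)$. A maximizer $\lambda_P$ is therefore positive and unique, and $I(P)-\phi_P$ has a zero of finite order there.

*Remark 1.* Recursions like the one behind (2.3) underlie Heinrich's method [7]. For $1$-dependent indicators, a version of (2.3) and its interpretation by marks are given by Pitman and You [10]. The middle of the proof above is a uniform form of Kendall's renewal theorem [9].

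Our first estimator compares two subsampling distributions. Fix $T>0$, let $b=\lceil(\ln n)/(4T)\rceil$, and set

$$M_b(\lambda)=\int e^{\lambda\sqrt b\,x}\,dK_b(x,\underline X_n),\qquad\tilde\phi(\lambda)=\lambda a-\ln\frac{M_{b+1}(\lambda)}{M_b(\lambda)},\qquad\tilde I=\max_{[0,T]}\tilde\phi.$$

**Theorem 2.2.** *There is $c=c(m,T)>0$ such that*

$$\sup_{P\in\mathcal P}E_P\max_{[0,T]}|\tilde\phi-\phi_P|=O(n^{-c}).$$

*In particular, $E_P|\tilde I-I(P)|=O(n^{-c})$ uniformly over all $P\in\mathcal P$ with $\lambda_P\le T$.*

*Proof.* For a function $f$ of $k\le n$ variables, let $\operatorname{Av}f$ be its average over the $n-k+1$ blocks of length $k$. Each block is independent of all but at most $2(k+m)$ blocks, so, much as in [2, Lemma 2.1],

$$\operatorname{Var}(\operatorname{Av}f)\le\frac{2(k+m)}{n-k+1}E|f(X_1,\dots,X_k)|^2.\tag{2.6}$$

With $\hat Z_k=\operatorname{Av}e^{\lambda S_k}$ we have $\tilde\phi(\lambda)=\lambda(\bar X_n+a)-\ln(\hat Z_{b+1}/\hat Z_b)$. For $k=b,b+1$,

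$$E\max_{[0,T]}|\hat Z_k-Z_k|\le\int_0^TE|\hat Z_k'-Z_k'|\,d\lambda=O(k^{3/2}e^{Tk}n^{-1/2})=O(n^{-1/5}).$$

The same bound holds for the logarithms, since $\hat Z_k,Z_k\ge1$. Now use Lemma 2.1 and $E|\bar X_n-\theta_P|=O(n^{-1/2})$. □

To improve on $\tilde I$ we use blocks of all lengths. Let $Y_t=0$ for $t\le0$, and compute

$$Y_t=(e^{\lambda X_t-s}-1)(1+Y_{t-1}+\dots+Y_{t-m}),\qquad\Psi_n(\lambda,s)=\frac1n\sum_{t=1}^nY_t.\tag{2.7}$$

Let $\tilde\lambda$ be the least maximizer of $\tilde\phi$ on $[0,T]$, and let $\tilde s=\tilde\lambda(\bar X_n+a)-\tilde I$. Define $\hat I$ as the maximum of $\lambda(\bar X_n+a)-s$ over real pairs satisfying

$$\Psi_n(\lambda,s)=0,\qquad|\lambda-\tilde\lambda|\le(\ln n)^{-2},\qquad|s-\tilde s|\le(\ln n)^{-1}.$$

If there is no such pair, put $\hat I=\tilde I$.

**Theorem 2.3.** *Let $P\in\mathcal P$ have $\lambda_P<T$, and put $s_P=\Lambda_P(\lambda_P)$. Assume that, for some $C<\infty$ and $\rho<1$,*

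$$E|U_k(\lambda,s)|^2\le C\rho^k,\qquad k\ge1,\tag{2.8}$$

*on a complex neighborhood of $(\lambda_P,s_P)$. Then, with $\kappa=-\partial_zF(1;\lambda_P,s_P)>0$,*

$$\hat I-I(P)=\lambda_P(\bar X_n-\theta_P)-\kappa^{-1}\Psi_n(\lambda_P,s_P)+o_P(n^{-1/2}),\tag{2.9}$$

*and $\sqrt n(\hat I-I(P))$ has a centered, possibly degenerate, normal limit. Condition (2.8) holds whenever $m(e^{\lambda_P}-1)<1$.*

*Proof.* Unfolding (2.7) shows that $Y_t$ is the sum over $k\le t$ of $U_k$ evaluated on the block ending at $t$. Hence

$$\Psi_n=\sum_{k\le n}\frac{n-k+1}n\operatorname{Av}U_k.$$

Put $\Psi=\sum_ku_k=-F(1;\lambda,s)$. By (2.6), the contribution of length $k$ to $\sqrt n(\Psi_n-\Psi)$ has $L^2$ norm at most $(\sqrt{2(k+m)}+\sqrt k)(C\rho^k)^{1/2}$. This also holds for $k>n$, and the bound is summable.

Truncating in $k$ and using the $m$-dependent central limit theorem, we find that $\sqrt n(\bar X_n-\theta_P,\Psi_n-\Psi)$ has a centered normal limit at $(\lambda_P,s_P)$. The same bound and Cauchy's integral formula show that $\Psi_n-\Psi$ and its first derivatives are $O_P(n^{-1/2})$, uniformly on a smaller neighborhood.

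By (2.8), identity (2.5) holds for all real $(\lambda,s)$ near $(\lambda_P,s_P)$. Setting $s=\Lambda_P(\lambda)$ gives $\Psi(\lambda,\Lambda_P(\lambda))=0$, and differentiating the identity in $s$ gives $\partial_s\Psi(\lambda_P,s_P)=-\kappa$. With probability tending to one, then, $\partial_s\Psi_n<-\kappa/2$ on a fixed real neighborhood, and for all $\lambda$ near $\lambda_P$ the equation $\Psi_n=0$ has exactly one root $s_n(\lambda)$ there. The mean value theorem gives

$$s_n(\lambda)=\Lambda_P(\lambda)+\kappa^{-1}\Psi_n(\lambda_P,s_P)+o_P(n^{-1/2})$$

uniformly for $|\lambda-\lambda_P|\le2(\ln n)^{-2}$.

Since $I(P)-\phi_P$ vanishes only at $\lambda_P$, and to finite order, Theorem 2.2 gives $(\tilde\lambda,\tilde s)=(\lambda_P,s_P)+O_P(n^{-c'})$ for some $c'>0$. So with probability tending to one the window for $\lambda$ contains $\lambda_P$, and the window for $s$ contains all the corresponding roots. Maximizing $\lambda(\bar X_n+a)-s_n(\lambda)$ yields (2.9).

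Finally, $|V_t|\le e^{\lambda_P}-1$ at $(\lambda_P,s_P)$, so the last assertion follows from (2.1) and continuity. □

We turn to optimality. From now on $\mu$ is a law on $[0,1]$ with mean $\theta_0$ and variance $\sigma^2$ such that

$$\mu((\theta_0+a,1])>0.\tag{2.10}$$

Let $P_0$ be the i.i.d. law with marginal $\mu$, and write $\Lambda_0,\lambda_0$ for $\Lambda_{P_0},\lambda_{P_0}$. Put

$$L_\lambda(x)=e^{\lambda x-\Lambda_0(\lambda)},\quad d\nu_\lambda=L_\lambda\,d\mu,\quad\nu=\nu_{\lambda_0},\quad v=L_{\lambda_0}-1,\quad\chi^2=\mu(v^2).$$

Thus $\nu$ has mean $\theta_0+a$. For a function $g$ of several variables, $\mu(g)$ and $\nu(g)$ denote integrals against the product measures, and norms refer to the product of $\mu$.

Let $\mathcal N_\epsilon$ consist of those $P\in\mathcal P$ under which, for every $k$, the vector $(X_1,\dots,X_k)$ has a density $p_k$ with respect to $\mu^k$ satisfying $|\ln p_k|\le\epsilon k$. On $\mathcal N_\epsilon$ we have $|\Lambda_P-\Lambda_0|\le\epsilon$ and $|\theta_P-\theta_0|\le e^\epsilon-1$. By concavity, $\lambda_P$ exists throughout $\mathcal N_\epsilon$ for small $\epsilon$, and tends to $\lambda_0$ uniformly as $\epsilon\to0$. We consider only such $\epsilon$. The local minimax risk is

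$$R_n(\epsilon)=\inf_{\check I}\sup_{P\in\mathcal N_\epsilon}E_P|\check I(\underline X_n)-I(P)|.$$

Recall the Hoeffding decomposition $g=\sum_{A\subset[1,k]}g_A$, in which $g_A$ depends only on the variables in $A$ and has zero $\mu$-integral in each of them. Let $\mathcal D_k$ be the space of bounded real $g$ with $g_A=0$ for all $A\notin\mathcal C_k$. Equivalently, $g$ integrates to zero over its first variable, over its last variable, and over any $m$ consecutive variables. If $g\in\mathcal D_j$ and $g'\in\mathcal D_k$, then $g\otimes g'\in\mathcal D_{j+k}$.

Define $\gamma$ as the largest number in $[0,1/2]$ such that

$$|\nu(g)|\le\|g\|_\infty^{1-2\gamma}\|g\|_2^{2\gamma}\qquad\text{for all }k\ge1,\ g\in\mathcal D_k.\tag{2.11}$$

Also put $\delta=\operatorname{ess\,inf}L_{\lambda_0}\in(0,1)$ and $\beta=(1-\delta^m)^{1/m}$.

**Lemma 2.4.** *For $g$ in $\mathcal D_k$ or its complexification,*

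$$|\nu(g)|\le\beta^k\|g\|_\infty,\qquad|\nu(g)|\le w_k(\chi^2)^{1/2}\|g\|_2.\tag{2.12}$$

*If $m\chi^2\le1$, then $\gamma=1/2$. If $m\chi^2>1$, then*

$$0<\frac{\ln(1/\beta)}{\ln(m\chi^2/\beta^2)}\le\gamma<\frac12,\tag{2.13}$$

*and the middle inequality is an equality when $m=1$ and $\mu$ is a two-point law.*

*Proof.* Write $\nu=\delta\mu+(1-\delta)\nu'$ with $\nu'\ll\mu$ a probability measure, and mark the coordinates drawn from $\nu'$. Given the marked set, $g$ has mean zero unless that set belongs to $\mathcal C_k$. So (2.2) gives the first bound.

The orthogonal projection of $L_{\lambda_0}^{\otimes k}$ on $\mathcal D_k$ is

$$G_k=\sum_{A\in\mathcal C_k}\prod_{t\in A}v(x_t),\qquad\nu(G_k)=\|G_k\|_2^2=w_k(\chi^2).$$

This gives the second bound and, by (2.1), settles the case $m\chi^2\le1$.

Let $m\chi^2>1$. Counting clusters of cardinality $j+1$ gives $\sum_{k\le mj+1}w_k(\chi^2)\ge\chi^2(m\chi^2)^j$. Hence some $w_k(\chi^2)$ exceeds one, and $g=G_k$ shows that $\gamma<1/2$. By (2.12) and (2.1), inequality (2.11) holds for every exponent $\gamma'\in[0,1/2]$ with $\beta^{1-2\gamma'}(m\chi^2)^{\gamma'}\le1$. This proves (2.13).

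In the two-point case with $m=1$, the values of $v$ are $-\beta$ and $\chi^2/\beta$. Taking $g=v$ in (2.11) gives $\beta^{1-2\gamma}\chi^{2\gamma}\le1$, which is the reverse inequality. □

The next two lemmas show that the spaces $\mathcal D_k$ serve as coordinates on $\mathcal P$ near $P_0$.

**Lemma 2.5.** *Let $h_k\in\mathcal D_k$ for $1\le k\le\ell$, with $\sum_k\|h_k\|_\infty\le\eta\le1/(4(\ell+m))$. Set $p_t=1$ for $t\le0$, and*

$$p_t=p_{t-1}+\sum_{k\le\min(\ell,t)}h_k(x_{t-k+1},\dots,x_t)\,p_{t-k-m},\qquad t\ge1.\tag{2.14}$$

*Then the $p_t$ are the marginal densities of a law $P_h\in\mathcal N_{4\eta}$, and $d_t=p_t/p_{t-1}-1$ satisfies*

$$|d_t|\le2\sum_{k\le\min(\ell,t)}|h_k(x_{t-k+1},\dots,x_t)|.$$

*For $\lambda\ge0$, the number $z=\exp\{\Lambda_0(\lambda)-\Lambda_{P_h}(\lambda)\}$ solves*

$$1-z=\sum_k\nu_\lambda(h_k)z^{k+m}.\tag{2.15}$$

*Proof.* If $|d_j|\le2\eta$ for $j<t$, then $0<p_{t-k-m}/p_{t-1}\le(1-2\eta)^{-(\ell+m)}\le2$. Induction gives positivity, the bound on $d_t$, and $|\ln p_t|\le4\eta t$.

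By (2.14), $p_n$ is a sum over families of intervals in $[1,n]$, each of length at most $\ell$, with at least $m$ sites between any two. A family contributes the product of the corresponding functions $h_k$. Integration over $x_1$, or over $x_n$, removes exactly the families that cover that site. So the $p_n$ are consistent probability densities and define a stationary law.

Now integrate over $m$ consecutive sites. An interval that meets them either contains them all or has an endpoint among them, so its family is removed. The remaining sum is the product of the densities on the left and on the right. This is $m$-dependence.

Finally, integrating (2.14) against $\nu_\lambda$ gives (2.3) with $s=\Lambda_0(\lambda)$ and $u_k=\nu_\lambda(h_k)$. Hence (2.15) follows from (2.5). □

**Lemma 2.6.** *For $P\in\mathcal N_\epsilon$, let $h_k$ be the orthogonal projection of $p_k$ on $\mathcal D_k$. For every $\eta>0$,*

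$$\omega(\epsilon)\equiv\sup_{P\in\mathcal N_\epsilon}\sup_k e^{-\eta k}\|h_k\|_\infty\longrightarrow0\qquad\text{as }\epsilon\to0.$$

*Proof.* Let $p_B$ be the density of $(X_t)_{t\in B}$, with $p_\emptyset=1$. The Hoeffding components of these densities are $q_A=\sum_{B\subset A}(-1)^{|A\setminus B|}p_B$. By $m$-dependence, $q_A$ factors over the maximal clusters of $A$. The argument that gave (2.3) therefore gives

$$p_{(i,j]}=p_{(i+1,j]}+\sum_{k=1}^{j-i}h_k(x_{i+1},\dots,x_{i+k})\,p_{(i+k+m,j]}.\tag{2.16}$$

Fix $x$ outside a null set, and consider upper triangular matrices indexed by $0,\dots,N$. Let $\mathbf P_{ij}=p_{(i,j-m]}$ for $i\le j$. Let the nonzero entries of $\mathbf S$ and $\mathbf H$ be $\mathbf S_{i,i+1}=1$ and $\mathbf H_{i,i+k+m}=h_k(x_{i+1},\dots,x_{i+k})$. Then (2.16) says that $(\mathrm{Id}-\mathbf S-\mathbf H)\mathbf P=\mathrm{Id}$. Thus $\mathbf H=\mathbf P_0^{-1}-\mathbf P^{-1}$, where $\mathbf P_0=(\mathrm{Id}-\mathbf S)^{-1}$ has all its upper triangular entries equal to one.

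In the submultiplicative norm $\|\mathbf A\|=\max_i\sum_j|\mathbf A_{ij}|e^{-\eta(j-i)}$ we have $\|\mathbf P_0^{-1}\|\le2$ and

$$\|\mathbf P-\mathbf P_0\|\le\omega_0\equiv\sum_{l\ge1}(e^{\epsilon l}-1)e^{-\eta l}.$$

Here $\omega_0\to0$ as $\epsilon\to0$. Once $\omega_0\le1/4$, the Neumann series gives $\|\mathbf H\|\le8\omega_0$ for every $N$. Hence $\|h_k\|_\infty\le8\omega_0e^{\eta(k+m)}$. □

We can now prove the main result. Put

$$\tau^2=\frac{\chi^2}{1-m\chi^2}-2\lambda_0a+\lambda_0^2\sigma^2\quad\text{if }m\chi^2<1,\qquad\tau=\infty\quad\text{otherwise}.$$

**Theorem 2.7.** *Let $\mu$ be a law on $[0,1]$ satisfying (2.10).*

(i) *For every $\epsilon>0$, $\liminf_n\sqrt n\,R_n(\epsilon)\ge\sqrt{2/\pi}\,\tau>0$. In particular, the rate $n^{-1/2}$ is unattainable if $m\chi^2\ge1$.*

(ii) *Let $m\chi^2<1$ and $T>\lambda_0$. For small $\epsilon$ we have $R_n(\epsilon)=O(n^{-1/2})$, and Theorem 2.3 applies to every $P\in\mathcal N_\epsilon$. Under $P_0$, $\sqrt n(\hat I-I(P_0))$ converges in law to $N(0,\tau^2)$.*

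(iii) *If $\gamma'>\gamma$, then $n^{\gamma'}R_n(\epsilon)\to\infty$ for every $\epsilon>0$. If $0<\gamma'<\gamma$, then $R_n(\epsilon)=O(n^{-\gamma'})$ for some $\epsilon>0$.*

*Proof. Step 1: the variance bound.* Let $g_1=v-\lambda_0(x-\theta_0)$ and $g_k=G_k$ for $k\ge2$. Then $\|g_1\|_2^2=\chi^2-2\lambda_0a+\lambda_0^2\sigma^2$. By (2.1), $\tau_\ell^2\equiv\sum_{k\le\ell}\|g_k\|_2^2$ increases to $\tau^2$, and it is positive for $\ell\ge2$.

Fix $\ell\ge2$. For small real $y$, let $P^{(y)}$ be the law of Lemma 2.5 with $h_k=yg_k$, and put $\xi_t=\sum_{k\le\min(\ell,t)}g_k(X_{t-k+1},\dots,X_t)$. Then $d_t=y\xi_t+O(y^2)$ uniformly. Under $P_0$, both $d_t$ and $\xi_t$ are bounded martingale differences. For $t\ge\ell$, the $\xi_t$ are stationary and finitely dependent with variance $\tau_\ell^2$. For $y=c/\sqrt n$ it follows that

$$\ln p_n=\frac c{\sqrt n}\sum_{t=1}^n\xi_t-\frac{c^2\tau_\ell^2}2+o_{P_0}(1).$$

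So the family is locally asymptotically normal with information $\tau_\ell^2$.

By (2.15), $\Lambda_{P^{(y)}}(\lambda)=\Lambda_0(\lambda)+y\sum_{k\le\ell}\nu_\lambda(g_k)+O(y^2)$ uniformly in $\lambda$. The mean is $\theta_0+y\mu(xg_1)$. Since the maximizer in (1.2) tends to $\lambda_0$,

$$\frac d{dy}I(P^{(y)})\Big|_{y=0}=\lambda_0\mu(xg_1)-\sum_{k\le\ell}\nu(g_k)=-\tau_\ell^2.$$

In a locally asymptotically normal family with information $i>0$, the lower limit of $\sqrt n$ times the minimax absolute risk for a parameter with derivative $D$ is at least $E|N(0,D^2/i)|$; see [15, Theorem 3.11.5]. Here this bound is $\sqrt{2/\pi}\,\tau_\ell$. Letting $\ell\to\infty$ proves (i).

*Step 2: the lower bound in (iii).* If $\gamma=1/2$, use (i). Otherwise choose $\gamma<\gamma''<\min(\gamma',1/2)$. By the definition of $\gamma$, some $g\in\mathcal D_k$ has $\|g\|_\infty=1$ and $|\nu(g)|>y^{\gamma''}$, where $y=\mu(g^2)$. Necessarily $0<y<1$. Let

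$$j=\lceil\ln n/\ln(1/y)\rceil,\qquad h=\pm j^{-2}g^{\otimes j}\in\mathcal D_{jk},$$

with the sign chosen so that $\nu(h)<0$. For large $n$, Lemma 2.5 applies to this single function and gives $P_h\in\mathcal N_\epsilon$ with mean $\theta_0$.

Since $E_{P_0}d_t=0$ and $|d_t|\le1/2$, the Kullback–Leibler divergence between the two laws of $\underline X_n$ satisfies

$$-E_{P_0}\ln p_n\le\sum_{t=1}^nE_{P_0}d_t^2\le4n\mu(h^2)\le4j^{-4}\longrightarrow0.$$

On the other hand, (2.15) at $\lambda_0$ gives $z>1$, and then $z\ge1+|\nu(h)|$. Therefore

$$I(P_h)-I(P_0)\ge\phi_{P_h}(\lambda_0)-\phi_{P_0}(\lambda_0)=\ln z\ge\tfrac12j^{-2}(y/n)^{\gamma''}.$$

Le Cam's two-point inequality yields $R_n(\epsilon)\ge cn^{-\gamma''}(\ln n)^{-2}$ for some $c>0$ and all large $n$.

*Step 3: changing the tilt.* For a bounded complex function $V$ on $[0,1]$, define an operator and its transpose by

$$Q_Vf=f+\chi^{-2}\mu(fv)(V-v),\qquad Q_V^{\top}f=f+\chi^{-2}\mu(f(V-v))\,v.$$

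Then $Q_V1=1$ and $Q_Vv=V$. On $L^2$ and on $L^\infty$, both operators have norm at most $1+C\|V-v\|_\infty$. Acting on one variable at a time bounds their $k$-th tensor powers by the $k$-th power of this number.

For $V=e^{\lambda x-s}-1$ we have $U_k=Q_V^{\otimes k}G_k$. Hence, for $P\in\mathcal N_\epsilon$,

$$E_P|U_k|^2\le e^{\epsilon k}(1+C\|V-v\|_\infty)^{2k}w_k(\chi^2).$$

If $m\chi^2<1$ and $\epsilon$ is small, this and (2.1) give (2.8). At $P_0$ we have $F(z;\lambda_0,\Lambda_0(\lambda_0))=1-z$, so $\kappa=1$. The main term of (2.9) is then

$$-\frac1n\sum_{t=1}^n\sum_{k\le t}g_k(X_{t-k+1},\dots,X_t).$$

By the truncation used for Theorem 2.3, the limiting variance is $\lim\tau_\ell^2=\tau^2$. This proves the assertions about $\hat I$ in (ii).

For $V=L_\lambda-1$, write $Q_\lambda$ for $Q_V$. Then $Q_\lambda L_{\lambda_0}=L_\lambda$. Both $Q_\lambda$ and $Q_\lambda^\top$ fix constants and preserve mean zero, so their tensor powers preserve each Hoeffding subspace.

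*Step 4: the risk bounds in (ii) and (iii).* Suppose that $0<\gamma'<\gamma$, or that $\gamma'=1/2$ and $m\chi^2<1$. There is $\alpha\in[\beta,1)$ such that, for all $k$ and $g\in\mathcal D_k$,

$$|\nu(g)|\le\alpha^k\|g\|_\infty^{1-2\gamma'}\|g\|_2^{2\gamma'}\le\alpha^kn^{-\gamma'}(\|g\|_\infty+\sqrt n\|g\|_2).$$

In the first case this is a geometric mean of (2.11) and the first bound in (2.12). In the second it follows from (2.1) and the second bound in (2.12).

Apply the Hahn–Banach theorem to the diagonal of $\mathcal D_k\times\mathcal D_k$, with the supremum norm on the first factor and the $L^2$ norm on the second. Riesz representation on the second factor gives $f_k$ in the $L^2$ closure of $\mathcal D_k$ with

$$\|f_k\|_2\le\alpha^kn^{1/2-\gamma'},\qquad|\nu(g)-\mu(f_kg)|\le\alpha^kn^{-\gamma'}\|g\|_\infty\quad(g\in\mathcal D_k).\tag{2.17}$$

Choose $\eta>0$ with $\alpha e^{4\eta}<1$. Choose a closed complex disc $\Delta$ about $\lambda_0$, of radius less than $\lambda_0$, on which $\Lambda_0$ is analytic and the norms of $Q_\lambda,Q_\lambda^\top$ are at most $e^\eta$. Let $J=\Delta\cap\mathbb R$. Take $s=\Lambda_0(\lambda)$, and write $F_P(z,\lambda)$ for $F$.

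Now $U_k$ is the projection of $L_\lambda^{\otimes k}$ on the complexification of $\mathcal D_k$. With $h_k$ as in Lemma 2.6, this and (2.12) give

$$u_k(\lambda)=\mu(L_\lambda^{\otimes k}h_k)=\nu\big((Q_\lambda^\top)^{\otimes k}h_k\big),\qquad|u_k(\lambda)|\le\omega(\epsilon)\beta^ke^{2\eta k}.\tag{2.18}$$

It follows that

$$\sup\{|F_P(z,\lambda)-(1-z)|:\ P\in\mathcal N_\epsilon,\ |z|\le e^{2\eta},\ \lambda\in\Delta\}\to0\quad\text{as }\epsilon\to0.\tag{2.19}$$

Fix $\epsilon\le\eta$ so small that $\omega(\epsilon)\le1$ and, throughout $\mathcal N_\epsilon$, we have $\lambda_P\in J$ and $|\partial_zF_P+1|\le1/2$ for $|z|\le e^\eta$.

For $\lambda\in J$, let $\hat u_k(\lambda)=\operatorname{Av}(Q_\lambda^{\otimes k}f_k)$ if $k\le n/2$, and $\hat u_k=0$ otherwise. For $k\le n/2$,

$$E_P\hat u_k=\mu(h_k\,Q_\lambda^{\otimes k}f_k)=\mu\big(f_k\,(Q_\lambda^\top)^{\otimes k}h_k\big).$$

By (2.17) and (2.18), the bias is at most $\alpha^ke^{2\eta k}n^{-\gamma'}$. The function $Q_\lambda^{\otimes k}f_k$ and its derivative in $\lambda$ have $L^2(P)$ norms at most $Cke^{2\eta k}\|f_k\|_2$. Use (2.6), and bound the supremum of $|\hat u_k-E_P\hat u_k|$ by its value at $\lambda_0$ plus the integral of the absolute derivative. This gives

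$$E_P\sup_J|\hat u_k-u_k|\le Ck^{3/2}\alpha^ke^{2\eta k}n^{-\gamma'}.$$

For $k>n/2$ the same bound follows directly from (2.18).

Let $\hat F=1-z-\sum_k\hat u_kz^{k+m}$, and let $D_n$ be the supremum of $|\hat F-F_P|$ over $[e^{-\eta},e^\eta]\times J$. Summation gives $E_PD_n\le Cn^{-\gamma'}$, uniformly on $\mathcal N_\epsilon$.

Let $\hat z(\lambda)$ be the least minimizer of $|\hat F(\cdot,\lambda)|$ on $[e^{-\eta},e^\eta]$. By (2.5), $z_P=e^{\Lambda_0-\Lambda_P}$ is a zero of $F_P$ in that interval. Hence $|F_P(\hat z,\lambda)|\le2D_n$, and so $|\hat z-z_P|\le4D_n$. The estimator

$$\check I=\sup_{\lambda\in J\cap\mathbb Q}\{\lambda(\bar X_n+a)-\Lambda_0(\lambda)+\ln\hat z(\lambda)\}$$

therefore satisfies $|\check I-I(P)|\le C(D_n+|\bar X_n-\theta_P|)$. Its risk is $O(n^{-\gamma'})$ uniformly on $\mathcal N_\epsilon$. □

*Remark 2.* Algebraic constructions of $1$-dependent laws go back to [1], and the positivity induction in Lemma 2.5 is the familiar one from the Lovász local lemma; see [14]. Matching a two-point bound with an estimator follows Donoho and Liu [3]. Doing so by duality, as in (2.17), follows Polyanskiy and Wu [12], who find transitions to nonparametric rates in other problems. Their basic theorem concerns linear functionals on convex models. Here Lemmas 2.5 and 2.6 supply the linear structure, which $I$ and $\mathcal P$ lack.

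*Remark 3.* The alternatives in Step 2 agree with $P_0$ on every block of length less than $jk$, which is of order $\ln n$. Prior knowledge of the mean, the long-run variance, or the law of any fixed block would therefore not improve the exponent $\gamma$. Note also that $\check I$ uses the center $\mu$ of the neighborhood, whereas $\tilde I$ and $\hat I$ do not. We do not determine the exact local rate at centers that are not i.i.d.

The theorem carries over from the limiting exponent to the tail probability at the observed sample size.

**Corollary 2.8.** *Under the assumptions of Theorem 2.7, for small $\epsilon$,*

$$\sup_{P\in\mathcal N_\epsilon}\big|\ln\{1-K_n(a\sqrt n,P)\}+nI(P)\big|=o(\sqrt n).$$

*Hence, for such $\epsilon$, Theorem 2.7 holds with $-n^{-1}\ln\{1-K_n(a\sqrt n,P)\}$ in place of $I(P)$.*

*Proof.* Use the notation of Step 4, with any $\gamma'\in(0,\gamma)$. By (2.19) and Rouché's theorem, for small $\epsilon$ the function $F_P(\cdot,\lambda)$ has exactly one zero $z_P(\lambda)$ in $|z|\le e^\eta$, and is uniformly bounded away from zero on the boundary circle. This zero is simple, is analytic in $\lambda$, and tends to $1$ uniformly as $\epsilon\to0$. The residue theorem applied to (2.3) gives

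$$\zeta_N=-z_P^{-N-1}/\partial_zF_P(z_P,\lambda)+O(e^{-\eta N}).$$

Thus, uniformly on $\mathcal N_\epsilon\times\Delta$,

$$Z_n(\lambda)=\exp\{n\Lambda_P(\lambda)+B_P(\lambda)\}(1+o(1)),$$

where $\Lambda_P=\Lambda_0-\ln z_P$ and $B_P$ are analytic and uniformly bounded inside $\Delta$. For small $\epsilon$ we also have $\Lambda_P''(\lambda_P)\ge\Lambda_0''(\lambda_0)/2>0$.

Let $P^*$ have density $e^{\lambda_PS_n}/Z_n(\lambda_P)$ with respect to $P$, and let $W_n=\sqrt n(\bar X_n-\theta_P-a)$. Since $\Lambda_P'(\lambda_P)=\theta_P+a$, we get $\ln E^*e^{tW_n}=\Lambda_P''(\lambda_P)t^2/2+o(1)$ for each real $t$, uniformly in $P$. Passing to subsequences and using the continuity theorem, we obtain for each $y>0$ that $P^*\{0<W_n<y\}\ge c_y>0$ for large $n$, uniformly in $P$. Finally,

$$1-K_n(a\sqrt n,P)=e^{-nI(P)+O(1)}E^*\big[e^{-\lambda_P\sqrt nW_n}1\{W_n>0\}\big].$$

The expectation lies between $c_ye^{-\lambda_Py\sqrt n}$ and $1$, and $y$ is arbitrary. □

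For a Bernoulli law with mean $\theta_0$ we have $\chi^2=a^2/(\theta_0(1-\theta_0))$ and, when $m=1$, $\beta=a/(1-\theta_0)$. Lemma 2.4 and Theorem 2.7 then give the following.

**Corollary 2.9.** *Let $\mu$ be Bernoulli with mean $\theta_0\in(0,1)$, and let $0<a<1-\theta_0$. Then $R_n(\epsilon)=O(n^{-1/2})$ for some $\epsilon>0$ if and only if $a<\sqrt{\theta_0(1-\theta_0)/m}$. If $m=1$ and $a>\sqrt{\theta_0(1-\theta_0)}$, the exponent in Theorem 2.7(iii) is*

$$\gamma=\frac{\ln\{(1-\theta_0)/a\}}{\ln\{(1-\theta_0)/\theta_0\}}.$$

For instance, with $m=1$ and $\theta_0=1/17$ the threshold is $a=4/17$, and at $a=8/17$ the optimal exponent is $1/4$. If the same data were known to be independent, it would be $1/2$.
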